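# The Cost of a Single Set of Weights for Multivariate Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The effects of several continuous treatments can be estimated by computing one set of balancing weights, without the outcomes, and fitting one weighted regression of the outcome on the treatments. We determine how accurate this procedure can be. The setting is a partially linear model with $p$ treatments, Gaussian errors, an $\alpha$-Hölder function of $q\ge2$ covariates, and a design density bounded above and below. When $d$ effects are read from one weighted fit, the best worst-case root mean squared error given the design has exact order $n^{-\rho_d}$, where

$$\rho_d=\min\Big\{\frac12,\ \frac\alpha q+\frac{1-2\alpha/q}{q/\min(\alpha,1)+d+1}\Big\}.$$

The lower bound allows negative weights, and a nonnegative entropy balancing rule attains it. Separate weights for each treatment attain $n^{-\rho_1}$, which is optimal among all estimators under the same criterion. Hence joint weighting of two or more treatments is polynomially slower than separate weighting exactly when $\alpha<q/2$. For nonnegative joint weights that preserve the treatment means, a polynomial gap remains under the ordinary minimax risk, and we find the exact exponent when $p\le1+q/\alpha$.

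## 1 INTRODUCTION

Balancing weights are a standard way to adjust for confounding. Entropy balancing (Hainmueller, 2012) and related methods have been developed for continuous treatments by Fong et al. (2018), Ai et al. (2021), Vegetabile et al. (2021), Tübbicke (2022), Huling et al. (2024) and Sengupta and Imai (2026). Chen and Zhou (2022) proposed entropy balancing for multivariate treatments (EBMT). They decorrelate all treatments from the covariates with one weight vector, fit a weighted regression, and state a root-$n$ limit theorem. Their motivation is that separate analyses of the treatments may lose information.

One can try to improve EBMT by adding moments, changing the divergence, or allowing negative weights. Each of these variants still gives every unit one number, which must serve all treatments. This paper measures the cost of that restriction when the outcome is linear in the treatments and depends on the covariates through an unknown Hölder function.

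Three lines of work are closest to ours.

- Donoho (1994), Kallus (2020) and Armstrong et al. (2020) optimize worst-case bias and variance given the design. Their targets are scalar, so the restriction does not arise.
- Goldsmith-Pinkham et al. (2024) compare common and contrast-specific weights for discrete treatment arms. Their comparison concerns variances at the root-$n$ scale.
- For variance estimation under a rough design, Robins et al. (2008) use close pairs. Aronow and Lopatto (2026) and Dobriban et al. (2026) correct such pairs with local polynomials, and the former also determine the minimax exponent.

Our upper bound adapts the two-scale construction of the last two papers, and our exponent $\rho_1$ is the analogue of theirs for one regression coefficient. The new part is the case $d\ge2$. We know of no earlier result showing that a weight vector shared by a fixed number of treatments slows the rate of convergence.

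We make three contributions, all within the model of Section 3.1. First, we find up to constants the smallest worst-case bias that weights can achieve at a given variance. Second, we deduce the exact conditional risk of the best weighted regression and compare it with that of separate weighting. Third, for nonnegative weights that preserve the treatment means, we prove that the loss persists when the confounding function is fixed before the sample is drawn.

Section 2 explains the obstruction in an example. Section 3 defines the model and the estimators, Section 4 states the theorems, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

Chen and Zhou (2022) study how the duration and frequency of smoking affect medical costs. Consider two smokers with identical covariates and centered treatments $\tilde T_1,\tilde T_2$. Their contribution to a weighted regression is free of confounding, whatever the confounding function, precisely when

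$$w_1\tilde T_1+w_2\tilde T_2=0.$$

If only duration is being balanced, this equation has a positive solution whenever the two durations lie on opposite sides of the mean. If duration and frequency are balanced together, it has a nonzero solution only when the two vectors are collinear. Negative weights do not change this requirement.

With $d$ treatments, the fraction of pairs that are collinear to within an angle $\eta$ is of order $\eta^{d-1}$. Joint weighting therefore has far fewer usable pairs. One might hope to recover the loss with larger matched sets, with cancellation between distant units, or by moving the weighted treatment mean. Theorem 1 shows that none of these improves the order of the worst-case error.

## 3 WEIGHTING FOR MULTIVARIATE TREATMENTS

### 3.1 Notation and assumptions

We observe independent copies $(Y_i,T_i,X_i)$, $i=1,\dots,n$, with $T_i\in\mathcal T=[-1,1]^p$ and $X_i\in\mathcal X=[0,1]^q$. Throughout, $q\ge2$. The design is $D=(T_i,X_i)_{i\le n}$. Fix $A>1$, $\alpha>0$ and $\sigma>0$.

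For a function on a cube, $\|\cdot\|_\alpha$ is the sum of the supremum norms of its derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder seminorms of those of top order. For vector and matrix functions we take the maximum over entries. Let $\mathcal H=\{r:\mathcal X\to\mathbb R:\|r\|_\alpha\le1\}$. We write $|\cdot|$ for the Euclidean norm and $e_k$ for coordinate vectors.

**Assumption 1 (Positivity).** The density $f$ of $(T_i,X_i)$ with respect to the uniform probability measure $\mu$ on $\mathcal T\times\mathcal X$ belongs to $\mathcal F=\{f:A^{-1}\le f\le A,\ \int f\,d\mu=1\}$.

**Assumption 2 (Outcome model).** We observe $Y_i=Y_i(T_i)$, where

$$Y_i(t)=t'\beta+r(X_i)+\varepsilon_i,\qquad \beta\in\mathbb R^p,\quad r\in\mathcal H,\tag{1}$$

and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $(T_i,X_i)$.

These assumptions give ignorability, no interference, compact supports, and stabilized weights bounded above and below, as required by Chen and Zhou (2022). The causal effect function is $\mathbb E Y(t)=\mathbb E r(X)+t'\beta$.

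For $1\le d\le p$, split $T_i=(S_i',V_i')'$ with $S_i\in\mathbb R^d$. The target is $\theta=(\beta_1,\dots,\beta_d)'$. Joint estimation is the case $d=p$. Bars denote sample means, and tildes denote centering at them. Put $a=\min(\alpha,1)$ and

$$\kappa_d=\frac qa+d-1,\qquad \Delta_d(m)=n^{-\alpha/q}\Big(\frac mn\Big)^{1/\kappa_d},\qquad \rho_d=\min\Big\{\frac12,\ \frac\alpha q+\frac{1-2\alpha/q}{\kappa_d+2}\Big\}.\tag{2}$$

We also use these formulas for real $d\ge1$. If $\alpha<q/2$, then $\rho_d$ is strictly decreasing in $d$, and $\Delta_d(n^{2\rho_d})=n^{-\rho_d}$.

Positive constants $c,C$ may change from line to line. They depend only on $p,q,\alpha,A,\sigma$ unless stated otherwise.

### 3.2 Entropy balancing

Let $\mathcal W_d$ be the set of $w\in\mathbb R^n$ such that

$$w_i\ge0,\quad \sum_iw_i=1,\quad \sum_iw_i\tilde T_i=0,\quad \sum_iw_i\tilde X_i=0,\quad \sum_iw_i\tilde S_i(\tilde X_i',\tilde V_i')=0.\tag{3}$$

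For $d=p$ these are the EBMT constraints, with zero weights allowed. For $d<p$ the other treatments are handled as additional covariates.

Write $\Sigma_w=\sum_iw_i\tilde S_i\tilde S_i'$. Given an effective sample size $m$ and a constant $C_0$, let $\hat w$ minimize $\sum_iw_i\log(nw_i)$ over $w\in\mathcal W_d$ subject to

$$\max_iw_i\le\frac{C_0}m,\qquad \Sigma_w\succeq \frac{I_d}{C_0},\qquad \sup_{r\in\mathcal H}\Big|\sum_iw_i\tilde S_ir(X_i)\Big|\le C_0\Delta_d(m).\tag{4}$$

The feasible set is compact and convex, so the minimizer is unique when the set is nonempty. If it is empty, set $\hat w_i=1/n$.

### 3.3 Causal effect estimation

Let $Z_i=(1,T_i')'$. Call $w\in\mathbb R^n$ *admissible* if $G_w=\sum_iw_iZ_iZ_i'$ is invertible. No sign or balance condition is imposed. A *weighting rule* is a measurable function of $D$ that is almost surely admissible.

Let $L$ be the selection matrix with $LZ_i=S_i$. The weighted regression estimator is

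$$\hat\theta_w=\sum_i\gamma_iY_i,\qquad \gamma_i=w_iLG_w^{-1}Z_i.\tag{5}$$

Its error is $\sum_i\gamma_i\{r(X_i)+\varepsilon_i\}$. For admissible $w\in\mathcal W_d$, the regressor $\tilde S$ is orthogonal to $(1,V)$ under the weights, so $\gamma_i=w_i\Sigma_w^{-1}\tilde S_i$. Define

$$\operatorname{Bias}(w)=\sup_{r\in\mathcal H}\Big|\sum_i\gamma_ir(X_i)\Big|,\qquad \operatorname{Var}(w)=\sigma^2\sum_i|\gamma_i|^2 .$$

Let $\mathcal P$ be the set of $d\times(p+1)$ matrices with orthonormal rows. For $\Pi\in\mathcal P$, let $u_\Pi(t)$ be the unit vector in the direction of $\Pi(1,t')'$, or $e_1$ if that vector is zero. The next proposition expresses the restriction imposed by a single weight vector: one small matrix fixes the directions in which all $n$ outcomes enter the estimator.

**Proposition 1.** For every admissible $w$ there are $\Pi\in\mathcal P$ and $b\in\mathbb R^n$ with $\sum_i|b_i|=1$ such that

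$$\Big|\sum_i\gamma_iy_i\Big|\ge d^{-1/2}\Big|\sum_ib_iu_\Pi(T_i)y_i\Big|\quad\text{for all }y\in\mathbb R^n.\tag{6}$$

In particular, $\operatorname{Var}(w)\ge\sigma^2|b|^2/d$.

The proof is in Appendix A.1.

## 4 LARGE SAMPLE PROPERTIES

The first theorem gives the trade-off between bias and effective sample size. King et al. (2017) compute a frontier of this kind for matching with a binary treatment.

**Theorem 1.** Let Assumptions 1–2 hold and let $1\le d\le p$. There are constants $c,C,C_0$ such that, for $n\ge C$ and $C\log n\le m\le n$, the following hold with probability at least $1-Ce^{-cm}$.

(i) Every admissible $w\in\mathbb R^n$ with $\operatorname{Var}(w)\le c/m$ has $\operatorname{Bias}(w)\ge c\Delta_d(m)$.

(ii) The constraints (3)–(4) are feasible, and $\operatorname{Var}(\hat w)\le C/m$ and $\operatorname{Bias}(\hat w)\le C\Delta_d(m)$.

Thus bias of order $\eta n^{-\alpha/q}$ corresponds to an effective sample size of order $n\eta^{q/a+d-1}$. Each further treatment served by the same weights costs a factor $\eta$.

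For any estimator $\hat\theta$, define the conditional worst-case risk

$$\mathcal R_f(\hat\theta)=\mathbb E_f\Big[\sup_{\beta\in\mathbb R^p,\ r\in\mathcal H}\mathbb E\big(|\hat\theta-\theta|^2\mid D\big)\Big].$$

For (5) it equals $\mathbb E_f\{\operatorname{Bias}(w)^2+\operatorname{Var}(w)\}$.

**Theorem 2.** Let Assumptions 1–2 hold. For $n\ge C$ and every $f\in\mathcal F$:

(i) For $1\le d\le p$, every weighting rule satisfies $\mathcal R_f(\hat\theta_w)\ge cn^{-2\rho_d}$. The rule $\hat w$ with $m=n^{2\rho_d}$ satisfies $\mathcal R_f(\hat\theta_{\hat w})\le Cn^{-2\rho_d}$.

(ii) Every estimator $\hat\beta$ of $\beta$ satisfies $\mathcal R_f(\hat\beta)\ge cn^{-2\rho_1}$. The estimator $\hat\beta_{\rm sep}$ that applies the rule in (i) with $d=1$ to each treatment in turn satisfies $\mathcal R_f(\hat\beta_{\rm sep})\le Cn^{-2\rho_1}$.

Under this criterion, one weighted fit can estimate all of $\beta$ at the optimal rate if and only if $p=1$ or $\alpha\ge q/2$.

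The risk $\mathcal R_f$ lets the confounding function depend on the realized design. It therefore gives no credit for imbalances that average out over samples. The last theorem removes this feature for rules satisfying

$$w_i\ge0,\qquad\sum_iw_i=1,\qquad\sum_iw_iT_i=\bar T.\tag{7}$$

These conditions hold for EBMT, and for any variant of it with additional constraints, other base weights or another divergence.

**Theorem 3.** Let Assumptions 1–2 hold, with $d=p\ge2$ and $\alpha<q/2$. Put $p_*=\min(p,1+q/\alpha)$ and fix $\xi>0$. For all sufficiently large $n$, every weighting rule that satisfies (7) with probability at least $1/2$ under each $f\in\mathcal F$ has

$$\sup_{f\in\mathcal F,\ \beta\in\mathbb R^p,\ r\in\mathcal H}\mathbb E|\hat\theta_w-\beta|^2\ge n^{-2\rho_{p_*}-\xi}.$$

By Theorem 2, the same supremum is at most $Cn^{-2\rho_1}$ for $\hat\beta_{\rm sep}$. Since $\rho_{p_*}<\rho_1$, the gap is polynomial for every $p\ge2$. The supremum is at most $Cn^{-2\rho_p}$ for $\hat w$, which always satisfies (7). Hence the exponent in Theorem 3 is exact when $p\le1+q/\alpha$. Because $\alpha<q/2$, this range always includes $p=2$ and $p=3$.

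For example, take five covariates and a Lipschitz confounding function. Separate weighting has root mean squared error $O(n^{-2/7})$. In both Theorems 2 and 3, the best exponent for joint weighting is $11/40$ with two treatments and $1/4$ with six.

The three theorems are proved in Appendices A.2–A.5.

## 5 CONCLUSION AND DISCUSSION

In model (1), adding the constraints (4) to EBMT gives the best order of conditional risk available to any single outcome-free weight vector. When $\alpha<q/2$ and $p\ge2$, that order is still worse than the order attained by weighting once for each treatment. The difference in exponents is small for two treatments and grows with their number. As $d$ increases, $\rho_d$ decreases to $\alpha/q$, and the whole gain from unusually close pairs disappears.

The results have several limits. They are worst-case statements and do not address limit theorems at one fixed distribution. The lower bounds for weighting concern the regression (5), and do not cover estimators that also fit an outcome model in the covariates. The rule $\hat w$ uses $\alpha$ and $A$, and we make no claim about its numerical performance. Finally, when $\alpha<q/2$ and $p>1+q/\alpha$, we show only that the ordinary minimax exponent under (7) lies in $[\rho_p,\rho_{p_*}]$.

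## REFERENCES

Ai, C., Linton, O., Motegi, K. and Zhang, Z. (2021). A unified framework for efficient estimation of general treatment models. *Quantitative Economics*, 12, 779–816.

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Ball, J. A., Gohberg, I. and Rodman, L. (1990). *Interpolation of Rational Matrix Functions*. Birkhäuser.

Chen, J. and Zhou, Y. (2022). Causal effect estimation for multivariate continuous treatments. arXiv:2205.08730.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

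Fong, C., Hazlett, C. and Imai, K. (2018). Covariate balancing propensity score for a continuous treatment: Application to the efficacy of political advertisements. *Annals of Applied Statistics*, 12, 156–177.

Goldsmith-Pinkham, P., Hull, P. and Kolesár, M. (2024). Contamination bias in linear regressions. *American Economic Review*, 114, 4015–4051.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20, 25–46.

Huling, J. D., Greifer, N. and Chen, G. (2024). Independence weights for causal inference with continuous treatments. *Journal of the American Statistical Association*, 119, 1657–1670.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62), 1–54.

King, G., Lucas, C. and Nielsen, R. A. (2017). The balance-sample size frontier in matching methods for causal inference. *American Journal of Political Science*, 61, 473–489.

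Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Sengupta, S. and Imai, K. (2026). Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.

Tübbicke, S. (2022). Entropy balancing for continuous treatments. *Journal of Econometric Methods*, 11, 71–89.

Vegetabile, B. G. et al. (2021). Nonparametric estimation of population average dose-response curves using entropy balancing weights for continuous exposures. *Health Services and Outcomes Research Methodology*, 21, 69–110.

## APPENDIX

In Appendices A.2–A.4 we write $\kappa=\kappa_d$. Note that $\kappa\ge2$. We use the product inequality $\|gh\|_\alpha\le C\|g\|_\alpha\|h\|_\alpha$ without comment.

### A.1 Proof of Proposition 1

The matrix $LG_w^{-1}$ has rank $d$, so it equals $B\Pi$ with $B$ invertible and $\Pi\in\mathcal P$. From $B\Pi G_wL'=I_d$ we get $B^{-1}=\sum_iw_i(\Pi Z_i)S_i'$. Hence

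$$\|B^{-1}\|_{\rm op}\le\sqrt d\,\sum_j|w_j|\,|\Pi Z_j|.$$

Set $b_i=w_i|\Pi Z_i|/\sum_j|w_j||\Pi Z_j|$. Since $\gamma_i=w_i|\Pi Z_i|Bu_\Pi(T_i)$, inequality (6) follows. Applying it to the coordinate vectors gives the variance bound. ∎

### A.2 Interpolation along prescribed directions

For $t$ uniform on $\mathcal T$, every $\Pi\in\mathcal P$, every invertible $d\times d$ matrix $M$ and every $s>0$,

$$\mathbb P\{|\Pi(1,t')'|\le s\}\le Cs^d,\qquad \mathbb P\{|M'u_\Pi(t)|\le s\}\le \frac{Cs^d}{|\det M|}.\tag{8}$$

To see this, let $\lambda$ be uniform on $[1,2]$ and independent of $t$. The vector $\lambda(1,t')'$ has bounded density and bounded support in $\mathbb R^{p+1}$. So does $U=\lambda\Pi(1,t')'$ in $\mathbb R^d$, uniformly in $\Pi$. The two events imply $|U|\le2s$ and $|M'U|\le Cs$ respectively, and (8) follows by computing volumes.

Let $Q_0=[-1,1]^q$, $\Pi\in\mathcal P$ and $0<\eta\le1$. For points $(t_j,x_j)_{j\le N}$ in $\mathcal T\times Q_0$, put $u_j=u_\Pi(t_j)$. Call this configuration *regular* if

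- $|\Pi(1,t_j')'|\ge\eta^\kappa$ for all $j$, and
- for each $i$ there is $P_i:Q_0\to\mathbb R^d$ with $\|P_i\|_\alpha\le1/(N\eta)$ and $u_j'P_i(x_j)=1\{i=j\}$ for all $j$.

The empty configuration is regular.

**Lemma 1.** For every $N\ge1$, a configuration of $N$ independent uniform points is irregular with probability at most $C^NN!\,\eta^\kappa$.

The matrix product in Step 1 is modeled on the Blaschke–Potapov products of tangential interpolation; see Ball et al. (1990). In Step 2 we treat three points together to avoid logarithmic losses. Aronow and Lopatto (2026) use three-point polynomials for the same purpose in scalar interpolation.

*Proof.* By (8), the first requirement fails with probability at most $CN\eta^\kappa$. For the second, label one point $0$ and the others $1,\dots,k$, where $k=N-1$. Define

$$\Lambda=\sup\{u_0'P(x_0):\|P\|_\alpha\le1,\ u_j'P(x_j)=0\text{ for }1\le j\le k\}.$$

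It suffices to prove

$$\mathbb P(\Lambda\le s)\le C^NN!\,s^\kappa\quad\text{for all }s>0,\tag{9}$$

since we can then take $s=N\eta$ and a union bound over the $N$ points. If $k=0$, then $\Lambda\ge1$ and (9) holds. Assume $k\ge1$.

Let $\delta_j=|x_j-x_0|$ and

$$\phi_j(x)=\begin{cases}|x-x_j|^\alpha,&\alpha\le1,\\ (x-x_j)'(x_0-x_j)/\delta_j,&\alpha>1.\end{cases}$$

Then $\|\phi_j\|_\alpha\le C$, $\phi_j(x_j)=0$ and $\phi_j(x_0)=\delta_j^a$.

*Step 1: a matrix interpolant.* Put $M_0=I_d$. Given $M_{j-1}$, choose a unit vector $v_j$ whose span contains $M_{j-1}(x_j)'u_j$, and set

$$M_j(x)=M_{j-1}(x)\big[I_d-\{1-\phi_j(x)\}v_jv_j'\big].$$

Then $u_j'M_j(x_j)=0$, and later multiplications on the right preserve this identity. The function $M=M_k$ does not depend on $t_0$ and satisfies

$$\|M\|_\alpha\le C^N,\qquad \det M(x_0)=\prod_{j=1}^k\delta_j^a.$$

Taking $P$ proportional to $Mv$ for unit vectors $v$ gives $\Lambda\ge C^{-N}|M(x_0)'u_0|$.

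*Step 2: a scalar interpolant.* We construct $W$, depending only on the $x_j$, such that $\Lambda\ge C^{-N}W$ and

$$\mathbb E\Big[1\{W\le s\}\prod_{j=1}^k\delta_j^{-a}\Big]\le C^NN!\,s^{q/a-1}.\tag{10}$$

If $\alpha\le1$ or $k=1$, use the function $u_0\min_j\phi_j$ and take $W=\min_j\delta_j^a$. Since $a<q$, the left side of (10) is at most

$$kC^k\int_{|y|\le s^{1/a}}|y|^{-a}dy\le C^Ns^{q/a-1}.$$

Now let $\alpha>1$ and $k\ge2$. Order the points so that $\delta_1\le\dots\le\delta_k$, and let $\vartheta$ be the angle between $x_1-x_0$ and $x_2-x_0$. The distance from $x_0$ to the line through $x_1,x_2$ is

$$\delta_1\delta_2\sin\vartheta/|x_1-x_2|\ge\tfrac12\delta_1\sin\vartheta.$$

Some affine function with unit gradient vanishes at $x_1,x_2$ and equals this distance at $x_0$. In the function $u_0\prod_j\phi_j$ we may keep $\phi_1\phi_2$ or replace it by this affine function. Since $\max(\delta_2,\sin\vartheta)\ge(\delta_2\sin\vartheta)^{1/2}$, we can take

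$$W=\delta_1(\delta_2\sin\vartheta)^{1/2}\prod_{j\ge3}\delta_j .$$

Use polar coordinates about $x_0$, enlarging $Q_0$ to the ball of radius $R_0=2\sqrt q$. There are $k!$ orderings, and the radial integrand is $1\{W\le s\}\prod_j\delta_j^{q-2}$. Integrating $1\{W\le s\}\delta_1^{q-2}$ over $\delta_1$ gives at most

$$s^{q-1}(\delta_2\sin\vartheta)^{-(q-1)/2}\prod_{j\ge3}\delta_j^{-(q-1)}.$$

For independent uniform directions, $\mathbb P(\sin\vartheta\le y)\le Cy^{q-1}$, so the angular integral is finite. The ordered integral of $\prod_{j\ge3}\delta_j^{-1}$ equals $\log^{k-2}(R_0/\delta_2)/(k-2)!$. The left side of (10) is therefore at most

$$C^kk!\,s^{q-1}\int_0^{R_0}\delta^{(q-3)/2}\frac{\log^{k-2}(R_0/\delta)}{(k-2)!}\,d\delta=C^kk!\,s^{q-1}R_0^{(q-1)/2}\Big(\frac2{q-1}\Big)^{k-1}.$$

This proves (10).

*Step 3: combining the bounds.* If $\Lambda\le s$, then both $W\le C^Ns$ and $|M(x_0)'u_0|\le C^Ns$. Condition on everything except $t_0$ and apply (8). Then apply (10). The resulting bound is $C^NN!\,s^{d+q/a-1}$, which is (9). ∎

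We next join the local interpolants. Identify $\mathcal X$ with the torus $\mathbb R^q/\mathbb Z^q$. Fix a smooth $\psi\ge0$, compactly supported in $(-1,1)^q$, with $\sum_{k\in\mathbb Z^q}\psi(x-k)=1$ and $\psi\ge c$ on $[-1/2,1/2]^q$.

For a power of two $h\le1/4$, the *cells of scale $h$* are the sets $Q=hk+(-h,h)^q$ modulo one. They split into $2^q$ families of pairwise disjoint cells. Let $x^Q=x/h-k$ be the local coordinate in $Q$. Functions of $x^Q$ are set to zero outside $Q$. If $\|P_Q\|_\alpha\le1$ for all $Q$, then

$$\Big\|h^\alpha\sum_Q(\psi P_Q)(x^Q)\Big\|_\alpha\le C,\qquad \Big\|h^\alpha\sum_Q(\psi P_Q)(x^Q)\Big\|_\infty\le Ch^\alpha.\tag{11}$$

Indeed, each term obeys these bounds by scaling, and at most $2^{q+1}$ cells meet any given pair of points.

**Lemma 2.** Let $n\ge C$ and $C\log n\le m\le n$. There is a deterministic $\epsilon\asymp\Delta_d(m)$ such that the following holds with probability at least $1-Ce^{-m}$. For every $\Pi\in\mathcal P$ there is $\chi\in[0,1]^n$, with $\chi_i=1$ for all but $C_1m$ indices, such that every $y\in[-1,1]^n$ admits $R\in\mathcal H^d$ with

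$$|u_\Pi(T_i)'R(X_i)-\epsilon\chi_iy_i|\le\epsilon/n\qquad\text{for all }i.\tag{12}$$

Here $C_1$ is a constant.

*Proof.* Let $\eta=(m/n)^{1/\kappa}$. Choose $h$ with $2^{-q}c_1<nh^q\le c_1$, where $c_1$ is a small constant. Fix $\Pi_0\in\mathcal P$. Call a cell regular if its $N_Q$ sample points, in local coordinates, form a regular configuration for $\Pi_0$.

Put $g_Q=e^{N_Q}1\{Q\text{ irregular}\}$. For $j$ disjoint cells, the multinomial formula, the bound $f\le A$ and Lemma 1 give

$$\mathbb E\prod_{l=1}^jg_{Q_l}\le\Big[\sum_{N\ge1}\frac{\{An(2h)^q\}^N}{N!}e^NC^NN!\,\eta^\kappa\Big]^j\le\eta^{\kappa j},$$

provided $c_1$ is small enough. Let $U$ count the sample points in the irregular cells of one disjoint family. Expanding a product over that family,

$$\mathbb Ee^U\le\mathbb E\prod_Q(1+g_Q)\le(1+\eta^\kappa)^{h^{-q}}\le e^{Cm}.$$

Hence, with probability at least $1-2^qe^{-2m}$, at most $C_1m$ sample points lie in irregular cells. The set $\mathcal P$ has an $n^{-3}$-net of size at most $n^C$. Since $m\ge C\log n$, the count holds for all $\Pi_0$ in the net with the stated probability.

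Given $\Pi$, take its nearest net point $\Pi_0$, and let $P_{Q,i}$ be the corresponding interpolants in the regular cells. Define

$$R(x)=\epsilon\sum_{Q\text{ regular}}\psi(x^Q)\sum_{i:X_i\in Q}y_iP_{Q,i}(x^Q),\qquad \chi_i=\sum_{Q\text{ regular}}\psi(X_i^Q),$$

with $\epsilon=c_2h^\alpha\eta$. By (11), $R\in\mathcal H^d$ for small $c_2$, and $|R|\le Ch^\alpha$. By construction $u_{\Pi_0}(T_i)'R(X_i)=\epsilon\chi_iy_i$, and $\chi_i=1$ unless $X_i$ lies in an irregular cell.

If $X_i$ lies in no regular cell, both terms in (12) vanish. Otherwise $|\Pi_0Z_i|\ge\eta^\kappa\ge1/n$, so $|u_\Pi(T_i)-u_{\Pi_0}(T_i)|\le Cn^{-2}$. The error in (12) is then at most $Ch^\alpha n^{-2}$. This is below $\epsilon/n$ for large $n$, because $\eta\ge n^{-1/2}$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 The lower bound

Work on the event of Lemma 2. Given $w$, take $\Pi$ and $b$ from Proposition 1, and apply the lemma with $y_i=\operatorname{sign}b_i$. Use (6) for each coordinate of $R$, followed by (12) and the Cauchy–Schwarz inequality:

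$$d^{3/2}\operatorname{Bias}(w)\ge\sum_ib_iu_\Pi(T_i)'R(X_i)\ge\epsilon\big(1-\sqrt{C_1m}\,|b|-1/n\big).$$

If $\operatorname{Var}(w)\le c/m$ with $c$ small, then $\sqrt{C_1m}\,|b|\le1/4$. The right side is then at least $\epsilon/2$. ∎

#### A.3.2 The upper bound

We use close pairs with a local polynomial correction, as in Aronow and Lopatto (2026) and Dobriban et al. (2026). Here the pairs must also have nearly opposite centered treatments, and the corrections must be nonnegative.

We use the following fact twice.

**(F)** Suppose finitely many vectors $g_j$ span a Euclidean space and sum to zero. There is $\delta_*>0$ such that, whenever $|\hat g_j-g_j|\le\delta_*$ for all $j$ and $|z|\le\delta_*$, the equation $\sum_j\lambda_j\hat g_j=z$ has a solution with all $\lambda_j\in[1/2,3/2]$.

To prove (F), let $\hat G$ have columns $\hat g_j$ and take $\lambda=\mathbf 1+\hat G'(\hat G\hat G')^{-1}(z-\hat G\mathbf 1)$.

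Let $(s_0,v_0,x_0)$ be the mean of $(S,V,X)$, and put $\tau=1/(4A)$. By Assumption 1, each coordinate of the mean is at least $2\tau$ from the ends of its range. Let $\delta$ and $\eta_0$ be small constants, and put $\eta=\eta_0(m/n)^{1/\kappa}$. Since $\kappa\ge2$, we have $n\eta^2\ge\eta_0^2m$. By Hoeffding's inequality, the sample mean is within $\eta$ of $(s_0,v_0,x_0)$ with probability at least $1-Ce^{-cm}$. We work on this event.

*Step 1: usable cubes.* Partition $\mathcal X$ into cubes of side $h=1/\lceil n^{1/q}\rceil$, and let $x^*\in[0,1]^q$ denote the rescaled position of $x$ in its cube. Let $\varphi$ list the monomials of degree at most $\lceil\alpha\rceil$. Fix interior points $z_l$ of $[0,1]^q$ such that the vectors $\varphi(z_l)$ form a basis.

A *type* is a tuple $(k,x,v_+,v_-)$ with $1\le k\le d$, $x\in\{\pm\tau\}^q$ and $v_\pm\in\{\pm\tau\}^{p-d}$. A cube is *usable* for this type if it lies within distance $\delta$ of $x_0+x$ and contains the following distinct units.

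- A *frame*: for every sign, every $k_1\le d$ and every $l$, one unit with $(S-s_0,X^*)$ within $\delta$ of $(\pm\tau e_{k_1},z_l)$.
- A *pair* $i,j$: $(S_i-s_0,V_i-v_0)$ is within $\delta$ of $(\tau e_k,v_+)$, $(S_j-s_0,V_j-v_0)$ is within $2\delta$ of $(-\tau e_k,v_-)$, and

$$|X_i^*-X_j^*|\le\eta^{1/a},\qquad\Big|\frac{S_i-s_0}{|S_i-s_0|}+\frac{S_j-s_0}{|S_j-s_0|}\Big|\le\eta.$$

Given unit $i$, the conditions on unit $j$ define a set of relative volume at least $c\eta^{q/a}\eta^{d-1}=c\eta^\kappa$.

By Poissonization and thinning, the sample contains a Poisson process of intensity $n\mu/(2A)$ except with probability $e^{-cn}$. For that process the cubes are independent, and their expected counts are of order one. Each type has at least $cn$ eligible cubes, each usable with probability at least $c\eta^\kappa$. Adding points preserves usability. By Chernoff's bound, every type has at least $cm$ usable cubes with probability at least $1-Ce^{-cm}$.

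*Step 2: weights in one cube.* Give the pair the weights $\omega_i=\tau/|S_i-s_0|$ and $\omega_j=\tau/|S_j-s_0|$. Then $|\omega_i\tilde S_i+\omega_j\tilde S_j|\le C\eta$. Since $\eta^{1/a}\le\eta$, also

$$|\omega_i\tilde S_i\otimes\varphi(X_i^*)+\omega_j\tilde S_j\otimes\varphi(X_j^*)|\le C\eta.$$

The vectors $\pm\tau e_{k_1}\otimes\varphi(z_l)$ span their space and sum to zero. For small $\delta$ and $\eta_0$, fact (F) and rescaling give frame weights in $[0,C\eta]$ that cancel this residual. Give all other units weight zero. The resulting vector $\omega$ satisfies

$$\sum_l\omega_l\tilde S_lP(X_l)=0\quad\text{for every polynomial }P\text{ of degree at most }\lceil\alpha\rceil.\tag{13}$$

For $r\in\mathcal H$, let $r_0$ be the remainder after subtracting the Taylor polynomial of degree $\lceil\alpha\rceil-1$ at a corner of the cube. On the cube, $|r_0|\le Ch^\alpha$, and

$$|r_0(X_i)-r_0(X_j)|\le Ch^{\alpha-a}|X_i-X_j|^a\le Ch^\alpha\eta.$$

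The pair and the frame each contribute at most $Ch^\alpha\eta$ to $|\sum_l\omega_l\tilde S_lr_0(X_l)|$. By (13),

$$\sup_{r\in\mathcal H}\Big|\sum_l\omega_l\tilde S_lr(X_l)\Big|\le Ch^\alpha\eta.\tag{14}$$

*Step 3: the remaining constraints.* For each type, average $\omega$ over its usable cubes to obtain $\bar\omega$. This vector satisfies (13)–(14), has entries at most $C/m$, and has total mass $2+O(\delta+\eta_0)$. Moreover,

$$\sum_l\bar\omega_l\big(\tilde X_l,\ \tilde V_l,\ \tilde S_l\tilde V_l'\big)=\big(2x,\ v_++v_-,\ \tau e_k(v_+-v_-)'\big)+O(\delta+\eta_0),$$

$$\sum_l\bar\omega_l\tilde S_l\tilde S_l'=2\tau^2e_ke_k'+O(\delta+\eta_0).$$

The constants in these $O(\cdot)$ terms do not depend on $\delta$ or $\eta_0$.

As the type varies, the leading terms in the first display span their space and sum to zero. By (F), for small $\delta$ and $\eta_0$, some combination of the vectors $\bar\omega$ with coefficients in $[1/2,3/2]$ makes the left side of that display vanish exactly. Normalize this combination to total mass one. Together with (13) for degrees zero and one, this gives (3). The entry bound, the second display and (14) give (4) for a suitable $C_0$.

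Thus $\hat w$ satisfies (3)–(4). It has at least $m/C_0\ge p+1$ positive entries, and the $T_i$ are almost surely in general position, so it is admissible. The formula $\gamma_i=\hat w_i\Sigma_{\hat w}^{-1}\tilde S_i$ and (4) give the stated bias and variance bounds. ∎

### A.4 Proof of Theorem 2

*Upper bounds.* For $m=n^{2\rho_d}$ we have $\Delta_d(m)\le n^{-\rho_d}$. The event of Theorem 1 therefore contributes at most $Cn^{-2\rho_d}$ to the risk. The same bound holds on the whole event that (3)–(4) are feasible.

If they are infeasible, the estimator is ordinary least squares. Its conditional mean squared error is at most $(1+\sigma^2)/\lambda_n$, where $\lambda_n$ is the least eigenvalue of $n^{-1}\sum_i\tilde T_i\tilde T_i'$.

To control $\lambda_n$, note that $\sum_i\tilde T_i\tilde T_i'\succeq\frac12\sum_{j\le5p}U_jU_j'$ with $U_j=T_{2j}-T_{2j-1}$. Arrange the $U_j$ as the columns of five independent square matrices. If such a matrix has least singular value at most $y$, then some column is within $\sqrt p\,y$ of the span of the others. This has probability at most $Cy$. Hence $\mathbb P(n\lambda_n\le y)\le Cy^{5/2}$, and $\mathbb E\lambda_n^{-2}\le Cn^2$.

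By the Cauchy–Schwarz inequality, infeasibility contributes at most $Cne^{-cm}$, which is negligible. This proves the upper bound in (i). Summing the case $d=1$ over the treatments proves the upper bound in (ii).

*Lower bounds.* Suppose $\alpha<q/2$. Theorem 1(i) with $m=n^{2\rho_d}$ gives the lower bound in (i).

For (ii), apply Lemma 2 with $d=1$, $m=n^{2\rho_1}$, $\Pi=(1,0,\dots,0)$ and $y_i=T_{i1}$. With probability tending to one, it gives $R\in\mathcal H$ with

$$\sum_i\{\epsilon T_{i1}-R(X_i)\}^2\le2\epsilon^2(C_1m+1)\le C.$$

Given $D$, the parameters $(\beta,r)=(0,0)$ and $(\epsilon e_1,-R)$ thus give Gaussian outcome laws with bounded Kullback–Leibler divergence. Le Cam's two-point bound shows that the conditional worst-case risk is at least $c\epsilon^2\ge cn^{-2\rho_1}$.

If $\alpha\ge q/2$, the parameters $(0,0)$ and $(n^{-1/2}e_1,0)$ give the bound $c/n$ in both parts. ∎

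### A.5 Proof of Theorem 3

We construct a prior on the density $f$ and on a function $R\in\mathcal H^p$. With high probability, the posterior mean of $R(X_i)$ given the design will have nonnegative inner product with $T_i$ for every $i$, and a definite positive margin for most $i$. Nonnegative weights cannot cancel such terms.

Two devices come from the lower bound of Aronow and Lopatto (2026): realizing separated kernels as mixed moments of a local prior, and reweighting a product prior to cancel a normalizing constant. We prove the versions needed here.

Put

$$N_0=\lceil\alpha\rceil+1,\qquad \nu=p_*-1=\min(p-1,q/\alpha),\qquad\kappa_*=q/a+\nu.$$

Then

$$\alpha\kappa_*\le qN_0,\qquad (N_0-2)\nu<q.\tag{15}$$

Fix $\kappa_0<\kappa_*$ close to $\kappa_*$, a small $\zeta>0$, and an integer $K>\max(N_0,1/\zeta)$. Constants in this subsection may depend on these choices. For $z_j=(t_j,x_j)\in\mathcal T\times Q_0$, write $u_j=t_j/|t_j|$, with $u_j=0$ if $t_j=0$.

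#### A.5.1 A kernel with nonnegative margins

Say that a function $\Phi(x;z_1,\dots,z_N)$ has *cost* at most $B$ if it is a countable sum

$$\Phi=\sum_lP_l(x)\prod_{j=1}^Ng_{lj}(z_j),\qquad |g_{lj}|\le1,\qquad\sum_l\|P_l\|_\alpha\le B,$$

with measurable $g_{lj}$. Costs add under sums and multiply, up to a constant, under products.

**Lemma 3.** For $1\le N\le N_0$ there is an $\mathbb R^p$-valued kernel $\Phi_N$, symmetric in $z_1,\dots,z_N$ and of cost at most $C(\log n)^C$, whose *margins* $u_i'\Phi_N(x_i;z_1,\dots,z_N)$ are always nonnegative. For independent uniform points and $s>0$, each margin is at most $s$ with probability at most $C(s^{\kappa_0}+1/n)$.

*Proof.* With $\varrho=1-1/n$, define

$$\operatorname{sg}(y)=\arctan\frac{2\varrho\sin y}{1-\varrho^2}=2\sum_{k\ge1\text{ odd}}\frac{\varrho^k}k\sin ky.$$

This function has the sign of $\sin y$, and $|\operatorname{sg}(y)|\ge c$ when $|\sin y|\ge1/n$. Its coefficients sum to at most $\log 2n$. For $i\ne j$ put

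$$\phi_{ij}(x)=\begin{cases}\displaystyle\sum_{l=1}^q\ \sum_{0\le k\le\log_2n}2^{-k\alpha}\big[1-\cos\{2^k(x^{(l)}-x_j^{(l)})\}\big],&\alpha\le1,\\[2ex] \displaystyle\sum_{l=1}^q\operatorname{sg}(x_i^{(l)}-x_j^{(l)})\,(x^{(l)}-x_j^{(l)}),&\alpha>1,\end{cases}$$

where superscripts denote coordinates. Let $\vartheta_j^{kl}$ be the polar angle of $(t_j^{(k)},t_j^{(l)})$, and put

$$v_{ij}=\sum_{1\le k<l\le p}\operatorname{sg}(\vartheta_j^{kl}-\vartheta_i^{kl})\,(u_j^{(l)}e_k-u_j^{(k)}e_l).$$

By the trigonometric addition formulas, $\phi_{ij}$ and $v_{ij}$ have cost $O(\log n)$. They always satisfy

$$\phi_{ij}(x_j)=0,\qquad \phi_{ij}(x_i)\ge0,\qquad u_j'v_{ij}=0,\qquad u_i'v_{ij}\ge0.$$

Except on an event of probability $O(1/n)$, every coordinate difference $x_i^{(l)}-x_j^{(l)}$ and every angle difference above has sine at least $1/n$ in absolute value. In that case

$$\phi_{ij}(x_i)\ge c|x_i-x_j|^a,\qquad u_i'v_{ij}\ge c\sin\angle(t_i,t_j).\tag{16}$$

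For $\alpha\le1$, the first bound follows by keeping, for each $l$, one term with $2^k|x_i^{(l)}-x_j^{(l)}|\in[1/2,2]$. For $\alpha>1$ it is immediate. The second bound follows from Lagrange's identity.

Define

$$\Phi_N(x)=\sum_{i=1}^N\Big\{u_i\prod_{j\ne i}\phi_{ij}(x)+\sum_{j\ne i}v_{ij}\prod_{l\ne i,j}\phi_{il}(x)\Big\}.$$

This kernel is symmetric and has the required cost. For $j\ne i$, its $i$th summand at $x_j$ is orthogonal to $u_j$. Hence only the $i$th summand contributes to the $i$th margin, and that contribution is nonnegative.

For $N=1$ the margin is almost surely one. For $N\ge2$, fix $i$ and write $y_j=|x_i-x_j|^a$ and $W=\prod_{j\ne i}y_j$. When (16) holds, a margin at most $s$ forces

$$W\le Cs,\qquad \sin\angle(t_i,t_j)\le Csy_j/W\quad\text{for all }j\ne i.$$

Given $t_i$ and the covariates, these angles are independent, and $\mathbb P\{\sin\angle(t_i,t_j)\le y\mid t_i\}\le C\min(1,y)^{p-1}\le Cy^\nu$. Put $\lambda=\kappa_0-\nu<q/a$. By (15), we may assume $\lambda>(N-2)\nu$. The probability of the displayed event is at most

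$$C\,\mathbb E\big[1\{W\le Cs\}\,s^{(N-1)\nu}W^{-(N-2)\nu}\big]\le Cs^{\nu+\lambda}\,\mathbb EW^{-\lambda}\le Cs^{\kappa_0}.$$

The last step uses $a\lambda<q$. ∎

#### A.5.2 A local prior

Set $\Phi_N=0$ for $N=0$ and for $N>N_0$.

**Lemma 4.** For $0<\tau\le1/4$ there are a number $0<B\le C\tau^{-2K}(\log n)^C$ and a discrete probability law $\pi$ on pairs $(P,g)$, with $\|P\|_\alpha\le1$ and $\|g\|_\infty\le2\tau$, such that

$$\mathbb E_\pi\Big[P(x)\prod_{j=1}^N\{1+g(z_j)\}\Big]=B^{-1}\Phi_N(x;z_1,\dots,z_N),\qquad0\le N\le K.\tag{17}$$

*Proof.* For independent random signs $s_1,\dots,s_N$ and $G=N^{-1}\sum_ks_kg_k$, the symmetrization of $\prod_jg_j(z_j)$ equals

$$\frac{N^N}{N!}\,\mathbb E\Big[s_1\cdots s_N\prod_jG(z_j)\Big].$$

Thus, for $1\le N\le N_0$, we can write $\Phi_N=\sum_lP_{Nl}(x)\prod_jG_{Nl}(z_j)$, with $|G_{Nl}|\le1$ and $\sum_l\|P_{Nl}\|_\alpha\le C(\log n)^C$.

Lagrange interpolation at $K+1$ equally spaced nodes of $[-\tau,\tau]$ gives finitely supported signed measures $\lambda_0,\dots,\lambda_{N_0}$, each of total variation at most $C\tau^{-K}$, that act as follows on polynomials of degree at most $K$. The measure $\lambda_0$ evaluates at $-1$. For $N\ge1$, the measure $\lambda_N$ extracts the coefficient of degree $N$. Therefore, for $0\le M\le K$,

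$$\iint\prod_{j=1}^M\{1+y_0+y_1G(z_j)\}\,d\lambda_0(y_0)\,d\lambda_N(y_1)=1\{M=N\}\prod_{j=1}^MG(z_j).$$

Take $G=G_{Nl}$, multiply by $P_{Nl}$, and sum over $N$ and $l$. This expresses $\Phi_0,\dots,\Phi_K$ through one signed combination of the pairs $(P_{Nl}/\|P_{Nl}\|_\alpha,\ y_0+y_1G_{Nl})$. Absorb the signs into the first component, and divide by the total mass $B$. ∎

#### A.5.3 The global prior

Choose a power of two $h_0$ with $nh_0^q\asymp n^{-\zeta}$. Use the cells of all scales $h_j=2^{-j}h_0$, for $0\le j\le J=\lceil\log_2n\rceil$, and let $h_Q$ denote the scale of $Q$.

The map $\iota(t,x)=(-t,x+e_1/2)$ is an involution that preserves $\mu$. The shift by $e_1/2$ pairs each cell with a disjoint cell of the same scale. Let $\mathcal Q$ contain one cell from each pair. The *configuration* of $Q\in\mathcal Q$ consists of those of the $2n$ points $(T_i,X_i)$ and $\iota(T_i,X_i)$ whose covariate lies in $Q$, written in local coordinates. Each unit contributes at most one point to a configuration.

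Take $\pi$ from Lemma 4 with $\tau=c_3/J$. Given pairs $(P_Q,g_Q)_{Q\in\mathcal Q}$ in its support, define

$$F_0(t,x)=\prod_{Q\in\mathcal Q}\{1+g_Q(t,x^Q)\},\qquad F=F_0\cdot(F_0\circ\iota),\qquad f=F\Big/\!\int F\,d\mu,$$

$$R_0(x)=\sum_{Q\in\mathcal Q}h_Q^\alpha(\psi P_Q)(x^Q),\qquad R(x)=\frac{c_4}J\{R_0(x)-R_0(x+e_1/2)\}.$$

At most $2^q(J+1)$ factors of $F$ differ from one at any point. For small $c_3$ we therefore have $A^{-1/2}\le F\le A^{1/2}$, and so $f\in\mathcal F$. Since $f\circ\iota=f$, we have $\mathbb E_fT=0$. By (11), $R\in\mathcal H^p$ for small $c_4$, and $|R|\le Ch_0^\alpha$.

Draw the pairs from the law proportional to $(\int F\,d\mu)^n\prod_Q\pi(dP_Q,dg_Q)$, and then draw $D$ from $f$. The normalizing constant of $f$ cancels, and $\prod_iF(T_i,X_i)$ factors over $\mathcal Q$. Given $D$, the pairs are therefore independent. If the configuration of $Q$ is $z_1,\dots,z_N$ with $N\le K$, then (17) gives

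$$\mathbb E(P_Q\mid D)=\frac{\Phi_N(\cdot\,;z_1,\dots,z_N)}{B\,m_Q},\qquad m_Q=\mathbb E_\pi\prod_{j=1}^N\{1+g(z_j)\}\in(0,2^K].\tag{18}$$

#### A.5.4 The posterior margins

The probability bounds below are uniform over the support of the prior. They therefore also hold under the marginal law of $D$.

The probability that some configuration has more than $K$ points is at most

$$\sum_jh_j^{-q}(Cnh_j^q)^{K+1}\le Cn^{1-\zeta K}\to0.$$

Put $m=n^{2\rho_{p_*}}$ and $\eta=(m/n)^{1/\kappa_0}$. At each scale, one of the two copies of unit $i$ has local coordinate in $[-1/2,1/2]^q$ in some cell of $\mathcal Q$. Let $j(i)$ be the first $j$ for which the configuration of this cell has at most $N_0$ points. Call $i$ *exceptional* if there is no such $j\le J$, or if the margin of its copy in that configuration is at most $2^{\alpha j(i)}\eta$. Let $I$ be the set of exceptional units.

We bound $\mathbb E|I|$ in three parts.

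- The expected number of units with no such $j$ is at most $Cn(nh_J^q)^{N_0}\le C$.
- Units with $j(i)=0$ contribute at most $Cn(\eta^{\kappa_0}+1/n)$. This follows from Lemma 3 by summing over cells and over tuples of at most $N_0$ units, using $f\le A$.
- Suppose $j(i)=j\ge1$, and the configuration at scale $h_j$ has $N$ points. The configuration at the preceding scale has at least $N_0+1$ points. Hence at least $N_0+1-N$ further units have a copy within $Ch_j$ of the cell. Summing over cells and over tuples of $N_0+1$ units, Lemma 3 bounds the contribution of this $j$ by

$$Ch_j^{-q}(nh_j^q)^{N_0+1}\{(2^{\alpha j}\eta)^{\kappa_0}+1/n\}\le C2^{-jqN_0}(2^{j\alpha\kappa_0}m+1).$$

By (15), $\alpha\kappa_0<qN_0$, so the last bounds are summable. Thus $\mathbb E|I|\le Cm$, and $|I|\le m\log n$ with probability tending to one.

Let $\bar R=\mathbb E(R\mid D)$, and from now on let $u_i=T_i/|T_i|$. By (18) and the definition of $R$, the quantity $u_i'\bar R(X_i)$ is a nonnegative combination of the margins of the two copies of unit $i$. Keep only the term at scale $j(i)$. With probability tending to one,

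$$u_i'\bar R(X_i)\ge\epsilon\,1\{i\notin I\}\quad\text{for all }i,\qquad\text{where }\epsilon=\frac{c\,h_0^\alpha\eta}{JB}.\tag{19}$$

Here $JB\le C(\log n)^C$ and $n^{-\alpha/q}(m/n)^{1/\kappa_*}=n^{-\rho_{p_*}}$. For $\zeta$ small enough and $\kappa_0$ close enough to $\kappa_*$, we therefore have $\epsilon\ge n^{-\rho_{p_*}-\xi/3}$ for all large $n$.

It remains to account for centering at the sample mean. Let $\tilde u_i=\tilde T_i/|\tilde T_i|$, so that $|\tilde u_i-u_i|\le2|\bar T|/|T_i|$. Since $\mathbb E_fT=0$ and $p\ge2$,

$$\mathbb E|\bar T|^2\le p/n,\qquad \mathbb P\big(\min_i|T_i|<1/n\big)\le C/n,\qquad \mathbb E\big[|T|^{-2}1\{|T|\ge1/n\}\big]\le C\log n.$$

By Markov's inequality, $\sum_i|\tilde u_i-u_i|^2\le\log^4n$ with probability tending to one. As $|\bar R|\le Ch_0^\alpha$, for large $n$ this implies

$$\sum_i\{(\tilde u_i-u_i)'\bar R(X_i)\}^2\le1.\tag{20}$$

#### A.5.5 The risk bound

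With probability at least $1/2-o(1)$, the statements (7), (19), (20) and $|I|\le m\log n$ all hold. Work on this event.

By (7), $\gamma_i=w_i\Sigma_w^{-1}\tilde T_i$. Put $b_i=w_i|\tilde T_i|/\sum_jw_j|\tilde T_j|$, so that $b_i\ge0$ and $\sum_ib_i=1$. Since $\|\Sigma_w\|_{\rm op}\le2\sqrt p\sum_jw_j|\tilde T_j|$, the mean squared error given $D$ and $r$ is at least

$$c\Big\{\Big|\sum_ib_i\tilde u_ir(X_i)\Big|^2+|b|^2\Big\}.$$

Take $\beta=0$, and let $r$ be a uniformly chosen coordinate of $R$. By the Cauchy–Schwarz and Jensen inequalities, the posterior average of this bound is at least $c(M^2+|b|^2)$, where $M=\sum_ib_i\tilde u_i'\bar R(X_i)$. From (19) and (20),

$$M\ge\epsilon\big(1-\sqrt{m\log n}\,|b|\big)-|b|.$$

Hence either $|b|\ge\frac14\min\{\epsilon,(m\log n)^{-1/2}\}$ or $M\ge\epsilon/2$. The Bayes risk is therefore at least $c\min\{\epsilon^2,(m\log n)^{-1}\}$, which exceeds $n^{-2\rho_{p_*}-\xi}$ for large $n$. The supremum in Theorem 3 is at least this Bayes risk. ∎
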